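# Point-wise smoothers are anisotropy-robust on bent meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conforming finite element discretizations of anisotropic diffusion on a polytope in $\mathbb R^d$, with Dirichlet conditions. The strong direction is a smooth unit vector field whose lines may be open, closed or chaotic. On uniform grids, smoothers with blocks of fixed size are known to fail as the anisotropy grows. We show that a small change of the mesh removes this failure. Any quasi-uniform simplicial mesh can be *bent*, without knowledge of the field, by splitting some boundary elements and moving vertices by an arbitrarily small fixed fraction of the mesh size. On sufficiently fine bent meshes, the two-grid method with point-wise Gauss–Seidel smoothing converges uniformly in the mesh size and in the anisotropy ratio $\epsilon\in[0,1]$, for each fixed element degree $p$. We also construct a uniformly convergent multilevel method with Jacobi smoothing and full coarsening. For $N$ unknowns, one iteration costs $\mathcal O(N)$ if $p<d$, and $\mathcal O(N^{p/d+\sigma})$ for any $\sigma>0$ otherwise. In three dimensions this gives linear cost for linear and quadratic elements, whatever the topology of the field lines.

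## 1 Introduction

This paper concerns fast solvers for the problem

$$-\nabla\cdot\mathcal T\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$

where $\mathcal T$ conducts strongly along a unit vector field $b$ and may conduct arbitrarily weakly across it. The standard example is

$$\mathcal T=bb^\top+\epsilon\,(I-bb^\top),\qquad \epsilon\in[0,1].\tag{2}$$

In a magnetically confined plasma, $b$ is the direction of the magnetic field and $\epsilon$ can be $10^{-10}$ or smaller. The problem is three-dimensional, and field lines may close up, wind around tori or fill a volume. In general no mesh can follow them.

Robust multigrid theory is well developed for anisotropy aligned with the grid, where line smoothing is effective [4, 16]. Robust multilevel methods also exist in two dimensions for tensors that are constant on each element of the coarsest mesh [8]. For a constant direction on a uniform planar triangulation, Yu, Xu and Zikatanov [23] proved two-level convergence for all angles using line smoothers. They also showed that a point smoother suffices at one non-aligned angle.

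For variable fields, the transport-based solver of [19] requires open field lines. Spectral coarse spaces perform well on closed field lines [15, 17], and have a two-level convergence theory [9, 17]. That theory does not give a linear bound on the total work. We know of no published linear-cost bound, uniform in $\epsilon$, that covers general smooth fields in three dimensions.

Krzysik, Southworth and Philip [10] asked whether global smoothers are needed at all, or whether local overlapping blocks would do. On uniform planar grids, their Fourier analysis and experiments show that blocks of fixed size are not robust, and indicate that the block diameter must grow like $\epsilon^{-1/2}$. They conclude that global smoothing is necessary. However, in their computations the smoothers fail only near directions in which the discretization has straight grid lines. This suggests asking what happens on a mesh that has no straight lines in any direction.

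We prove that on such *bent* meshes global smoothing is unnecessary. The setting is a sufficiently fine quasi-uniform simplicial mesh, Lagrange elements of degree $p$, and a unit field with $p$ bounded derivatives. The key estimate says that the single derivative $b\cdot\nabla u$ controls all derivative jumps of a finite element function $u$. Every error of small energy is therefore smooth in all directions, even when $\epsilon=0$.

It follows that point-wise Gauss–Seidel gives a uniformly convergent two-grid method. The same estimate yields a multilevel solver of linear cost when $p<d$. This solver reads only the mesh and the assembled matrix, and never traces a field line. Its parameters and constants depend on how much the mesh is bent and on the bound for the derivatives of $b$, but not on $\epsilon$ or on the topology of the field lines.

Several ingredients have a history. The principle that discretization error can make a degenerate operator elliptic on the scale of the grid is Brandt's $h$-ellipticity [5]. It is related to locking [2], and the difficulty it creates for coarse-grid correction is analyzed in [22]. Our mesh condition resembles the exclusion of singular vertices in [13]. We measure jumps with a ghost penalty [7, 11] and use auxiliary coarse grids as in [21]. The cycle is stabilized by Chebyshev polynomials [1] across a large coarsening factor, as in [18].

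Section 2 describes the discretization, the mesh conditions and the solvers. Section 3 states and discusses the results, and Section 4 concludes. The proofs are collected in the appendices.

## 2 Preliminaries

### 2.1 Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope, and fix $p\ge1$. Let $b\in W^{p,\infty}(\mathbb R^d;\mathbb R^d)$ satisfy $|b|=1$ on $\overline\Omega$, with derivatives of orders $1,\dots,p$ bounded in norm by $L$. We assume that $\mathcal T$ is symmetric and measurable, and that

$$bb^\top\preceq\mathcal T\preceq\Lambda I.\tag{3}$$

This includes (2) with $\Lambda=1$. It also allows a cross-field conductivity that is rough or zero.

A conforming simplicial mesh of $\Omega$ is *$\gamma$-regular of size $h$* if each element has diameter at most $h$ and contains a ball of radius $\gamma h$. All meshes are of this kind, with size at most $1$. Let $W_h$ be the space of continuous piecewise polynomials of degree at most $p$. Put $V_h=W_h\cap H_0^1(\Omega)$ and $N=\dim V_h$, and let $I_h$ be nodal interpolation.

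The matrix $A$ represents the Galerkin form

$$a(u,v)=\int_\Omega\mathcal T\nabla u\cdot\nabla v$$

in the nodal basis of $V_h$. We identify functions with their coefficient vectors and write $a(u)=a(u,u)=\|u\|_A^2$. The norms $\|\cdot\|$ and $\|\cdot\|_\omega$ are those of $L^2(\Omega)$ and $L^2(\omega)$.

For an interior facet $F=K\cap K'$, let $x_F$ be its barycenter, $n_F$ a unit normal, and $\omega_F=K\cup K'$. Let $u_K$ be the polynomial that agrees with $u$ on $K$. We define

$$[u]_F=u_K-u_{K'},\qquad J_h(u)=\sum_F\|\nabla[u]_F\|_{\omega_F}^2,$$

summing over interior facets. Thus $[u]_F$ is a polynomial vanishing on $F$, and $J_h(u)=0$ exactly when $u$ is a single polynomial.

### 2.2 Mesh conditions

The first condition relates a mesh to a field.

**Definition 1 (Detour condition).** Let $\ell\in\mathbb N$ and $\eta>0$. An interior facet is *transversal* if $|b(x_F)\cdot n_F|\ge\eta$. The *detour condition* holds if any two elements that share a facet can be joined by at most $\ell$ steps across transversal facets.

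The second condition involves the mesh alone. The neighbors of a vertex are the vertices joined to it by an edge.

**Definition 2 (Bent mesh).** A mesh of size $h$ is *$\beta$-bent* if every interior facet has an interior vertex, and every interior vertex has distance at least $\beta h$ from the convex hull of any $d$ of its neighbors.

In the plane, the second requirement says that every path of edges turns at every interior vertex.

Unless stated otherwise, constants $c,C>0$ depend only on $\Omega,p,\gamma,\Lambda,L,\ell,\eta$.

### 2.3 Multiplicative Schwarz smoothing

Let $V^1,V^2,\dots$ be subspaces of $V_h$ spanned by sets of nodal basis functions, with every basis function in at least one set. Let $\Omega_i$ be the union of the supports in the $i$th set. Suppose that each $\Omega_i$ overlaps at most $n_S$ of the subdomains, itself included.

With $Q_i$ the $A$-orthogonal projection onto $V^i$, one sweep has error propagator $S=\cdots(I-Q_2)(I-Q_1)$. The ordering is arbitrary. Point-wise Gauss–Seidel has one basis function per set, and then $n_S\le C$.

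Take any coarse mesh of size $H\ge h$, not necessarily nested in the fine one. Let $Q_c$ be the $A$-orthogonal projection onto $I_hV_H$, which is the Galerkin coarse-grid correction. We measure convergence by

$$\rho=\|S(I-Q_c)\|_A.$$

Adding a pre-smoothing sweep cannot increase this norm.

### 2.4 Geometric multigrid method

Fix a triangulation of $\Omega$ whose $k$th uniform refinement is $\gamma$-regular of size $2^{-k}$ for all $k\ge0$. One exists after decreasing $\gamma$ if necessary [3]. Let $m\ge2$ be a power of two.

Level $0$ is the given mesh, with $h_0=h$. Levels $j=1,\dots,n$ are the refinements of size $h_j=m^{j-n}$, with $n$ chosen so that $h\le h_1<mh$. These coarse meshes are nested and need not be bent.

Write $V_j$ and $J_j$ for the space and the jump form on level $j$, and $P_j:V_{j+1}\to V_j$ for nodal interpolation. The coarse operators are Galerkin operators with the jump form added:

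$$a_0=a,\qquad a_{j+1}(v)=a_j(P_jv)+J_{j+1}(v).\tag{4}$$

Let $A_j$ be the matrix of $a_j$, and $D_j$ the diagonal matrix of its absolute row sums. The Jacobi smoother is $S_j=I-D_j^{-1}A_j$.

Given $\kappa>1$, put $\nu=\lceil\sqrt\kappa\,\rceil$ and

$$r(t)=\frac{1+T_\nu\!\left(\frac{\kappa+1-2\kappa t}{\kappa-1}\right)}{1+T_\nu\!\left(\frac{\kappa+1}{\kappa-1}\right)},$$

where $T_\nu$ is the Chebyshev polynomial. Set $s=m^2$ and $M_n=A_n^{-1}$. For $j<n$, define $B_j$ and $M_j$ by

$$I-B_jA_j=S_j^s\,(I-P_jM_{j+1}P_j^\top A_j)\,S_j^s,\qquad I-M_jA_j=r(B_jA_j).\tag{5}$$

Since $r(0)=1$, applying $M_j$ takes $\nu$ applications of $B_j$. Each of these consists of $2s$ Jacobi steps and one application of $M_{j+1}$. Costs are counted in exact arithmetic, with $A$ given.

## 3 Robustness of local smoothing

### 3.1 Results for bent meshes

The first result shows that a single mesh can satisfy the detour condition for all fields with a given derivative bound. It is proved in Appendix A.

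**Theorem 1 (Bending).**

1. *Take a $\gamma$-regular mesh of size $h\le1/2$, and let $0<\delta\le\delta_0(d,\gamma)$. By splitting some elements that touch $\partial\Omega$ and moving each interior vertex by at most $\delta h$, one obtains a mesh that is $\gamma'$-regular of size $2h$ and $c\delta$-bent. Here $\gamma',c>0$ depend only on $d,\gamma$. The cost is linear in the number of elements.*
2. *There are $\ell$ and $\eta$, depending only on $d,\gamma,\beta$, such that every $\gamma$-regular $\beta$-bent mesh with $Lh\le\eta$ satisfies the detour condition for every field $b$ of Section 2.1.*

The remaining results are proved in Appendix B. The central estimate is the following.

**Theorem 2 (One derivative controls all jumps).** *Under the detour condition,*

$$J_h(u)+h^{2p}\|\nabla u\|^2\le C\,\|b\cdot\nabla u\|^2\le C\,a(u)\qquad\text{for all }u\in V_h.\tag{6}$$

*In particular, $A$ is positive definite even when $\epsilon=0$.*

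The discrete problem can nevertheless be very anisotropic. Suppose that $b\cdot\nabla\psi=0$ for a smooth $\psi\ne0$ vanishing on $\partial\Omega$. For the tensor (2) we then have $a(I_h\psi)=\mathcal O(\epsilon+h^{2p})$, while $\|\nabla I_h\psi\|$ stays of order one. Hence the power of $h$ in (6) is sharp, and $A$ is not uniformly equivalent to a discrete Laplacian.

### 3.2 Two-grid results

**Theorem 3 ($\epsilon$-robustness).** *Under the detour condition, every smoother of Section 2.3 satisfies*

$$\rho^2\le1-\frac{c}{n_S^2}\Big(\frac hH\Big)^{2p+2}.$$

*In particular, if $H/h$ is bounded, point-wise Gauss–Seidel gives a two-grid method that converges uniformly in $h$ and in $\epsilon\in[0,1]$.*

This is consistent with [10]. Up to scaling, the finite difference matrix studied there is the linear finite element matrix on a uniform triangulation with edges at angles $0$, $\pi/4$ and $\pi/2$. For any other constant direction the detour condition holds with $\ell=1$. The three excluded angles are the ones at which the smoothers are seen to fail. After bending, no angle is excluded.

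Some condition on straight lines is needed, since in the plane a single line can destroy robustness.

**Proposition 4 (One straight line).** *Let $d=2$ and $p=1$, and let $\mathcal T$ be given by (2) with constant $b$. Suppose that a segment $\Gamma$ parallel to $b$, of length $kh$ and at distance at least $kh$ from $\partial\Omega$, is a union of mesh edges. Suppose also that the coarse mesh does not follow $\Gamma$, in the sense that $\omega_F$ lies in a single coarse element for at least half of these edges. If every $\Omega_i$ has diameter at most $Dh$, then*

$$\rho^2\ge1-C\big(k^{-1/2}+\epsilon k^{1/2}\big),$$

*where $C$ depends only on $\gamma,D,n_S$.*

### 3.3 Multilevel results

A two-grid bound does not by itself give a fast solver. The next theorem does.

**Theorem 5 (Multilevel convergence and cost).** *Assume the detour condition. There is a constant $C_0\ge1$, independent of $m$, such that the method (5) with $\kappa=C_0m^{2p}$ satisfies*

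$$\|I-M_0A\|_A\le\tfrac12.$$

*If $p<d$, then $m$ can be fixed so that setting up and applying $M_0$ cost $\mathcal O(N)$. If $p\ge d$, then for each $\sigma>0$ it can be fixed so that they cost $\mathcal O(N^{p/d+\sigma})$. The choice of $m$ and the implied constants depend only on $\Omega,p,\gamma,\Lambda,L,\ell,\eta$, and on $\sigma$ in the second case.*

The exponents come from a simple count. Coarsening by $m$ raises the energy of a function by a factor of at most $Cm^{2p}$. A Chebyshev polynomial of degree $Cm^p$ compensates for this, while the number of unknowns drops by $m^d$. For $p<d$ and large $m$, the work therefore decreases geometrically with the level. The argument never follows a field line, which is why their topology plays no role.

Combining Theorems 1 and 5 gives the following.

**Corollary 6 (Three dimensions).** *Let $d=3$, and bend a $\gamma$-regular mesh as in Theorem 1 with a fixed $\delta$. If $h\le h_*(\gamma,\delta,L)$, then for every $b$ and $\mathcal T$ of Section 2.1 the Galerkin system on the bent mesh can be solved to relative energy error $\mathrm{tol}\le1/2$ at cost*

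$$\mathcal O\big(N\log(1/\mathrm{tol})\big)\ \text{ for }p=1,2,\qquad \mathcal O\big(N^{1+\sigma}\log(1/\mathrm{tol})\big)\ \text{ for }p=3.$$

*Here $\sigma>0$ is arbitrary, and the constants depend only on $\Omega,\gamma,\delta,\Lambda,L,\sigma$.*

**Remark 1 (Accuracy).** The system being solved is the ordinary Galerkin system, since the jump form appears only on the coarse levels. For smooth solutions, the usual energy error bound $Ch^p|u|_{H^{p+1}}$ is unaffected by bending. On the other hand, (6) is a form of locking. Where an exactly field-aligned mesh is available, bending gives up its extra accuracy.

**Remark 2 (Arbitrary meshes and tensors).** The proof of Theorem 5 uses the detour condition and the smoothness of $b$ only to know that $a_0$ is positive definite and $J_0\le Ca_0$. The theorem therefore also holds for the penalized discretization $a_0=a+J_h$, on every $\gamma$-regular mesh and for every measurable tensor with $0\prec\mathcal T\preceq\Lambda I$.

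## 4 Conclusions

Whether anisotropic diffusion needs a global smoother depends on the mesh. One long straight line along the field can defeat every smoother with bounded blocks. On sufficiently fine bent meshes, point-wise smoothing is robust for every smooth unit field, and it leads to a solver of linear cost for degrees $p<d$.

These results are asymptotic, and we have not tested them numerically. The constants are not optimized and deteriorate as the bending tends to zero. The cycle also visits the coarse levels many times, which limits its parallelism. We do not treat points where $b$ is singular, such as magnetic nulls, and we do not obtain linear cost for $p\ge d$.

## References

1. O. Axelsson and P. S. Vassilevski, Algebraic multilevel preconditioning methods. I, *Numer. Math.* 56 (1989).
2. I. Babuška and M. Suri, On locking and robustness in the finite element method, *SIAM J. Numer. Anal.* 29 (1992).
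3. J. Bey, Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes, *Numer. Math.* 85 (2000).
4. J. H. Bramble and X. Zhang, Uniform convergence of the multigrid V-cycle for an anisotropic problem, *Math. Comp.* 70 (2001).
5. A. Brandt and O. E. Livne, *Multigrid Techniques: 1984 Guide with Applications to Fluid Dynamics*, SIAM, 2011.
6. S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.
7. E. Burman, Ghost penalty, *C. R. Math.* 348 (2010).
8. J. Kraus and S. Margenov, *Robust Algebraic Multilevel Methods and Algorithms*, de Gruyter, 2009.
9. O. A. Krzysik, B. S. Southworth and H. Al Daas, Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids, arXiv:2606.18404.
10. O. A. Krzysik, B. S. Southworth and B. Philip, Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers, arXiv:2501.00938.
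11. C. Lehrenfeld and M. Olshanskii, An Eulerian finite element method for PDEs in time-dependent domains, *ESAIM Math. Model. Numer. Anal.* 53 (2019).
12. J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.
13. L. R. Scott and M. Vogelius, Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials, *RAIRO Modél. Math. Anal. Numér.* 19 (1985).
14. L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* 54 (1990).
15. B. S. Southworth, H. Al Daas, G. A. Wimmer and E. Threlfall, Algebraic multigrid with overlapping Schwarz smoothers and local spectral coarse grids for least squares problems, arXiv:2601.04112.
16. R. Stevenson, Robustness of multi-grid applied to anisotropic equations on convex domains and on domains with re-entrant corners, *Numer. Math.* 66 (1993).
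17. M. Vasilyeva, G. A. Wimmer and B. S. Southworth, Multiscale approximation and two-grid preconditioner for extremely anisotropic heat flow, arXiv:2412.08355.
18. P. S. Vassilevski, Hybrid V-cycle algebraic multilevel preconditioners, *Math. Comp.* 58 (1992).
19. G. A. Wimmer, B. S. Southworth, T. J. Gregory and X.-Z. Tang, A fast algebraic multigrid solver and accurate discretization for highly anisotropic heat flux I: open field lines, arXiv:2301.13351.
20. J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* 34 (1992).
21. J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing* 56 (1996).
22. I. Yavneh, Coarse-grid correction for nonelliptic and singular perturbation problems, *SIAM J. Sci. Comput.* 19 (1998).
23. G. Yu, J. Xu and L. Zikatanov, Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids, arXiv:1105.1173.

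## Appendix A. Derivation of the mesh results

**Proof of Theorem 1, part 1.** Constants in this proof depend only on $d,\gamma$.

Take in turn each interior facet that has no interior vertex. Insert its barycenter as a vertex, splitting each of the two adjacent elements into $d$ elements. Every new facet contains the new vertex, which is interior. Each original element undergoes at most $d+1$ generations of splitting, so the mesh stays regular. Afterwards every interior facet has an interior vertex.

Vertex degrees are bounded. A greedy algorithm therefore colors the interior vertices with a bounded number $q$ of colors, so that neighbors have different colors.

For a given vertex $z$, there are boundedly many convex hulls of $d$ neighbors, and each lies in a hyperplane. By comparing the volumes of slabs and balls, there is $c_1\in(0,1)$ such that every ball $B(z,t)$ contains a point at distance at least $c_1t$ from all these hulls. After decreasing $c_1$, such a point can be found by testing a grid with a bounded number of points.

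Put $t_k=\delta h(c_1/2)^{k-1}$. For $k=1,\dots,q$, move each vertex of color $k$ to such a point, with $t=t_k$. Its neighbors subsequently move by at most $t_{k+1}$. Its final distance from the hulls is thus at least

$$c_1t_k-t_{k+1}=t_{k+1}\ge\delta h(c_1/2)^q.$$

Let $\psi$ be the piecewise linear displacement, extended by zero outside $\Omega$. Its Lipschitz constant is at most $C\delta$, which is at most $1/2$ for small $\delta_0$. Then $x\mapsto x+\psi(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ that fixes the complement of $\Omega$. It maps the mesh to a regular mesh of $\Omega$ of size $2h$. ∎

**Proof of Theorem 1, part 2.** We claim that there is $\eta=\eta(d,\gamma,\beta)>0$ with the following property. For every interior vertex $z$ and unit vector $e$, the elements containing $z$ are connected across facets $F\ni z$ with $|e\cdot n_F|\ge2\eta$.

Suppose not, and scale so that $z=0$ and $h=1$. There is then a sequence of vertex stars and unit vectors $e_i$ such that the $i$th star splits into two nonempty groups of elements, with $|e_i\cdot n_F|<1/i$ on every facet between the groups. Pass to a subsequence along which the combinatorics and the groups are fixed, the vertices converge, and $e_i\to e$. The limiting simplices are nondegenerate and have disjoint interiors.

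Let $U_i$ be the union of the infinite cones from $0$ over the elements of the first group, and let $U$ be its limit. The boundary of $U_i$ consists of cones over the facets between the groups. By the divergence theorem, $e_i\cdot\nabla\mathbf 1_{U_i}\to0$ as distributions. Hence $e\cdot\nabla\mathbf 1_U=0$. Since $U$ is the closure of its interior, $U$ and $\partial U$ are invariant under translation along $e$.

Both $U$ and its complement have interior points, so $\partial U$ has positive $(d-1)$-dimensional measure. It is contained in finitely many facet cones, each generated by $d-1$ neighbors of $0$. Choose $x\in\partial U$ lying in exactly one of their hyperplanes, say $Z$.

The line $x+\mathbb Re$ lies in $\partial U$ and meets each of the other hyperplanes at most once. For large $|t|$, the point $x+te$ therefore lies in the closed convex cone generated by the neighbors in $Z$. Dividing by $|t|$ shows that both $e$ and $-e$ lie in this cone. Consequently $0$ is a convex combination of neighbors in $Z$.

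Since $\dim Z=d-1$, Carathéodory's theorem shows that $d$ of these neighbors suffice. This contradicts the distance bound $\beta$, which passes to the limit. The claim follows.

Two elements that share a facet also share an interior vertex $z$. Apply the claim with $e=b(z)$. For $F\ni z$ we have $|b(x_F)-b(z)|\le Lh\le\eta$, so the facets supplied by the claim are transversal. At most $\gamma^{-d}$ elements contain $z$, which bounds $\ell$. ∎

## Appendix B. Derivations of the convergence results

### B.1 Notation and standard facts

Write $|\cdot|_k$ for the $H^k$ seminorm. We use inverse inequalities, the Bramble–Hilbert lemma [6], and the following three facts.

First, if $q$ is a polynomial of degree $k\le2p$ and $B_t\subset B_R$ are balls of radii $t$ and $R$, then

$$\|q\|_{L^\infty(B_R)}\le C(R/t)^k\,t^{-d/2}\|q\|_{B_t}.\tag{7}$$

In particular, the $L^2$ norms of a polynomial on nearby elements are comparable. For $u\in W_h$ and any polynomial $q$ of degree at most $p$, this gives

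$$\|\nabla[u]_F\|_{\omega_F}\le C\|\nabla(u-q)\|_{\omega_F},\qquad\text{and hence}\qquad J_h(u)\le C\|\nabla u\|^2.\tag{8}$$

Second, the ball $B(x_F,\gamma h/d)$ meets the hyperplane of no other facet of $K$ or $K'$. It therefore lies in $\omega_F$ and is cut in half by $F$, and $\omega_F$ is star-shaped with respect to it.

Third, the Scott–Zhang projection $\Pi_h:H^1(\Omega)\to W_h$ maps $H_0^1(\Omega)$ into $V_h$ and satisfies [14]

$$h^{-1}\|v-\Pi_hv\|+\|\nabla(v-\Pi_hv)\|\le Ch^{k-1}|v|_k,\qquad1\le k\le p+1.\tag{9}$$

To compare different meshes we use a squared K-functional [12],

$$\Theta_t(v)=\inf_{g\in H^{p+1}(\Omega)}\Big(\|\nabla(v-g)\|^2+t^{2p}|g|_{p+1}^2\Big).$$

Directly from the definition,

$$\Theta_H(v)\le(H/h)^{2p}\,\Theta_h(v)\qquad\text{for }h\le H.\tag{10}$$

### B.2 Auxiliary results

The first three lemmas do not involve $b$ or the detour condition.

**Lemma 7 (Jumps measure smoothness).** *For $u\in W_h$ and $v\in H^1(\Omega)$,*

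$$c\,\Theta_h(u)\le J_h(u)\le C\,\Theta_h(u),\tag{11}$$

$$h^{-2}\|v-\Pi_hv\|^2+\|\nabla(v-\Pi_hv)\|^2+J_h(\Pi_hv)\le C\,\Theta_h(v).\tag{12}$$

*Proof.* Given $g\in H^{p+1}(\Omega)$, the Bramble–Hilbert lemma supplies a polynomial $q$ with $\|\nabla(g-q)\|_{\omega_F}\le Ch^p|g|_{H^{p+1}(\omega_F)}$. Inserting $q$ in (8) and summing over $F$ gives the upper bound in (11).

For the lower bound, let $\lambda_z$ be the piecewise linear hat function of a vertex $z$. The sets $\{\lambda_z\ge1/(d+1)\}$ cover $\overline\Omega$, and each $\lambda_z$ is $C/h$-Lipschitz on $\overline\Omega$. Mollify the indicators of $ch$-neighborhoods of these sets and normalize. This gives a smooth partition of unity $\phi_z$ on $\overline\Omega$, with $\phi_z$ supported in the star of $z$ and $|\nabla^k\phi_z|\le Ch^{-k}$ for $k\le p+1$.

For each $z$ choose an element $K_z\ni z$, and put $g=\sum_z\phi_zu_{K_z}$. On an element $K$,

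$$g-u_K=\sum_{z\in K}\phi_z\,(u_{K_z}-u_K).$$

Since $\Omega$ is Lipschitz, the elements containing $z$ are connected across interior facets containing $z$. Thus $u_{K_z}-u_K$ is a signed sum of jumps $[u]_F$ with $F\ni z$, each of which vanishes at $z$. By (7), inverse inequalities and the Leibniz rule,

$$h^{k-1}\|\nabla^k(g-u_K)\|_K\le C\sum_{z\in K}\sum_{F\ni z}\|\nabla[u]_F\|_{\omega_F},\qquad1\le k\le p+1.$$

Take $k=1$ and $k=p+1$, use $\nabla^{p+1}u_K=0$, and sum the squares over $K$. This proves (11).

The first two terms in (12) are bounded by applying (9) to $v-g$ with $k=1$ and to $g$ with $k=p+1$, for arbitrary $g$. For the third, use (11) and

$$\Theta_h(\Pi_hv)\le2\Theta_h(v)+2\|\nabla(v-\Pi_hv)\|^2.\qquad∎$$

**Lemma 8 (Prolongation).** *For meshes of sizes $h\le H$ and $v\in V_H$,*

$$h^{-2}\|v-I_hv\|^2+\|\nabla(v-I_hv)\|^2+J_h(I_hv)\le C\,\frac hH\,J_H(v).$$

*Proof.* Let $\omega$ be a fine element, or the union of two fine elements that share a facet. The coarse elements meeting its interior are bounded in number. They are connected across interior coarse facets that meet $\omega$. Let $q$ be the polynomial of $v$ on one of them. By (7),

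$$\|\nabla(v-q)\|_{L^\infty(\omega)}^2\le CH^{-d}\sum_{F\cap\omega\ne\emptyset}\|\nabla[v]_F\|_{\omega_F}^2,$$

where $F$ runs over interior coarse facets.

On each fine element, $I_h$ reproduces polynomials and is stable in the $W^{1,\infty}$ seminorm. Together with (8), this bounds the contribution of $\omega$ to the left-hand side of the lemma by $Ch^d\|\nabla(v-q)\|_{L^\infty(\omega)}^2$. Each coarse facet meets at most $C(H/h)^{d-1}$ of the sets $\omega$. Summing over $\omega$ proves the lemma. ∎

**Lemma 9 (Two-level splitting).** *Let $h\le H$ and $u\in V_h$. Put $v=\Pi_Hu$ and $w=u-I_hv$. Then*

$$H^{-2}\|w\|^2+\|\nabla w\|^2+J_H(v)\le C(H/h)^{2p}J_h(u).$$

*Proof.* Write $w=(u-v)+(v-I_hv)$. By (12) on the coarse mesh and Lemma 8, the left-hand side is at most $C\Theta_H(u)$. Now apply (10) and (11). ∎

The next two lemmas use an elementary observation.

**(O)** *If a polynomial $q$ vanishes on a hyperplane not parallel to $e$, and $e\cdot\nabla q=0$, then $q=0$.*

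Indeed, $q$ is constant on every line parallel to $e$, and every such line meets the hyperplane.

**Lemma 10 (One transversal facet).** *There is $\tau_0>0$ such that, for every transversal facet $F$, every $0<\tau\le\tau_0$ and every $u\in W_h$,*

$$\|\nabla[u]_F\|_{\omega_F}\le C\tau^{1-p-d/2}\|b\cdot\nabla u\|_{\omega_F}+C\tau h^p\|\nabla u\|_{\omega_F},$$

*with $C$ independent of $\tau$.*

*Proof.* Put $w=[u]_F$ and $B=B(x_F,\tau h)$, with $\tau_0\le\gamma/d$. The polynomial $w$ vanishes on the hyperplane of $F$. By (O), scaling, and compactness of the set of unit vectors $e$ with $|e\cdot n_F|\ge\eta$,

$$\|\nabla w\|_{L^\infty(B)}\le C\|b(x_F)\cdot\nabla w\|_{L^\infty(B)}.$$

Let $\tilde b$ be the Taylor polynomial of $b$ of degree $p-1$ at $x_F$. On $B$ we have $|\tilde b-b(x_F)|\le C\tau$ and $|b-\tilde b|\le C(\tau h)^p$. For small $\tau_0$, the first of these bounds gives

$$\|\nabla w\|_{L^\infty(B)}\le C\|\tilde b\cdot\nabla w\|_{L^\infty(B)}.$$

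The function $\tilde b\cdot\nabla u_K$ is a polynomial of degree at most $2p-2$, and $B\cap K$ is a half-ball. Hence, by (7),

$$\begin{aligned}\|\tilde b\cdot\nabla u_K\|_{L^\infty(B)}&\le C(\tau h)^{-d/2}\|\tilde b\cdot\nabla u\|_{B\cap K}\\&\le C(\tau h)^{-d/2}\|b\cdot\nabla u\|_K+C(\tau h)^ph^{-d/2}\|\nabla u\|_K.\end{aligned}$$

The same holds for $K'$. Finally, $\nabla w$ has degree at most $p-1$, so (7) gives

$$\|\nabla w\|_{\omega_F}\le Ch^{d/2}\tau^{1-p}\|\nabla w\|_{L^\infty(B)}.$$

Combining the last three displays proves the lemma. ∎

**Lemma 11 (Global coercivity).** *For $u\in H_0^1(\Omega)$,*

$$\|\nabla u\|^2\le C\big(\Theta_1(u)+\|b\cdot\nabla u\|^2\big).$$

*Proof.* We first show that polynomials $q$ of degree at most $p$ satisfy

$$\|\nabla q\|\le C\big(\|q\|_{\partial\Omega}+\|b\cdot\nabla q\|\big),\tag{13}$$

uniformly over all admissible $b$. Otherwise, finite dimensionality and the Arzelà–Ascoli theorem give a polynomial $q\ne0$ and a continuous unit field $b$ with $q=0$ on $\partial\Omega$ and $b\cdot\nabla q=0$ in $\Omega$.

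Let $x_0$ be an extreme point of the convex hull of $\overline\Omega$, and put $e=b(x_0)$. Near $x_0$ the domain coincides with a polyhedral cone. If all facets of this cone were parallel to $e$, then $x_0\pm te\in\overline\Omega$ for small $t$, contradicting extremality. So $q$ vanishes on a hyperplane through $x_0$ that is not parallel to $e$.

Let $q_0$ be the lowest nonzero homogeneous part of $q$ at $x_0$. It vanishes on the same hyperplane. Letting $x\to x_0$ along rays in the equation $b\cdot\nabla q=0$ gives $e\cdot\nabla q_0=0$ on an open cone, and hence everywhere. By (O), $q_0=0$. This contradiction proves (13).

By the Bramble–Hilbert and Poincaré inequalities on $\Omega$, there is a polynomial $q$ of degree at most $p$ with $\|u-q\|_{H^1}^2\le C\Theta_1(u)$. Since $u$ vanishes on $\partial\Omega$, the trace theorem gives $\|q\|_{\partial\Omega}^2\le C\Theta_1(u)$. Also $\|b\cdot\nabla q\|\le\|b\cdot\nabla u\|+\|\nabla(u-q)\|$. Now apply (13). ∎

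### B.3 Main results

**Proof of Theorem 2.** By the detour condition, the jump across any interior facet is a signed sum of at most $\ell$ jumps across transversal facets. These facets lie within distance $Ch$ of it, so each is used a bounded number of times. Lemma 10 and (7) give

$$J_h(u)\le C\tau^{2-2p-d}\|b\cdot\nabla u\|^2+C\tau^2h^{2p}\|\nabla u\|^2.$$

Lemma 11, (10) and (11) give

$$h^{2p}\|\nabla u\|^2\le C\big(J_h(u)+\|b\cdot\nabla u\|^2\big).$$

Insert the second inequality in the first, and fix $\tau$ small enough to absorb the term $C\tau^2J_h(u)$. This bounds $J_h(u)$, and then $h^{2p}\|\nabla u\|^2$, by $C\|b\cdot\nabla u\|^2$. The last inequality in (6) follows from (3). ∎

**Proof of Theorem 3.** We use the usual subspace correction argument [20]. Let $e$ be $A$-orthogonal to $I_hV_H$. Put $e_0=e$, $d_i=Q_ie_{i-1}$ and $e_i=e_{i-1}-d_i$. Then

$$\|e\|_A^2-\|Se\|_A^2=\sum_i\|d_i\|_A^2.\tag{14}$$

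Split $e=w+I_hv$ as in Lemma 9. Assigning each nodal value of $w$ to one subdomain gives $w=\sum_iw_i$ with $w_i\in V^i$. By the inverse inequality, $L^2$ stability of the nodal basis, Lemma 9 and Theorem 2,

$$\sum_i\|w_i\|_A^2\le Ch^{-2}\|w\|^2\le C(H/h)^{2p+2}\|e\|_A^2.$$

We have $a(e_i,w_i)=0$ and $e=e_i+\sum_{k\le i}d_k$. Moreover, $a(d_k,w_i)=0$ unless $\Omega_k$ and $\Omega_i$ overlap. Therefore

$$\|e\|_A^2=a(e,w)=\sum_i\sum_{k\le i}a(d_k,w_i)\le n_S\Big(\sum_k\|d_k\|_A^2\Big)^{1/2}\Big(\sum_i\|w_i\|_A^2\Big)^{1/2}.$$

Combining this with (14) and the bound on the $w_i$ proves the theorem. ∎

**Proof of Proposition 4.** We may assume that $k$ is large. Scale and rotate so that $h=1$, $b=(1,0)$ and $\Gamma=[0,k]\times\{0\}$. The matrix $A$ is positive definite by the Poincaré inequality along $b$.

Let $\chi(t)=\sin^2(\pi t)$ and $\zeta(t)=t(1-t)^2$ on $[0,1]$, both extended by zero. Put

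$$g(x,y)=\sqrt k\;\chi(x/k)\,\zeta(y/\sqrt k),\qquad u=I_hg.$$

The gradient of $g$ jumps only across $\Gamma$, by the amount $\chi(x/k)$. Inside each element we have $|\nabla g|\le C$ and $|\partial_xg|+|\nabla^2g|\le Ck^{-1/2}$. Hence $|\nabla(u-g)|\le Ck^{-1/2}$. The support of $u$ has area $\mathcal O(k^{3/2})$, so

$$\|u\|_A^2\le C\big(k^{1/2}+\epsilon k^{3/2}\big).$$

Let $w$ be $u$ minus its $L^2$ projection onto $I_hV_H$. For at least $k/2$ edges $F\subset\Gamma$, every function in $I_hV_H$ is affine on $\omega_F$. For such an edge with midpoint $(x,0)$,

$$\|w\|_{\omega_F}\ge c\,|\nabla[u]_F|\ge c\,\chi(x/k)-Ck^{-1/2}.$$

The midpoints are at least $2\gamma$ apart, so $\|w\|^2\ge ck$.

Define $e\in V_h$ by $a(e,\cdot)=(w,\cdot)_{L^2}$. Then $Q_ce=0$, and $\|w\|^2=a(e,u)\le\|e\|_A\|u\|_A$. The Poincaré inequality along $b$ gives $\|Q_ie\|\le C\|Q_ie\|_A$. Since $\|Q_ie\|_A^2=(w,Q_ie)_{L^2}$, it follows that $\|Q_ie\|_A\le C\|w\|_{\Omega_i}$.

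With $d_i$ as in (14),

$$\sum_i\|d_i\|_A^2\le2a(e,e-Se)=2\sum_ia(Q_ie,d_i).$$

Thus $\sum_i\|d_i\|_A^2\le4\sum_i\|Q_ie\|_A^2\le C\|w\|^2$. We conclude that

$$1-\rho^2\le C\,\frac{\|w\|^2}{\|e\|_A^2}\le C\,\frac{\|u\|_A^2}{\|w\|^2}\le C\big(k^{-1/2}+\epsilon k^{1/2}\big).\qquad∎$$

**Proof of Theorem 5.** In Steps 1–3, all constants are independent of $m$ and $j$.

*Step 1: bounds on the level forms.* We claim that $a_j$ is positive definite and

$$c\,J_j(v)\le a_j(v)\le C\|\nabla v\|^2\qquad\text{for }v\in V_j.\tag{15}$$

For $j=0$ this follows from Theorem 2 and (3). For $j\ge1$, the nesting of the coarse meshes and (4) give

$$a_j(v)=a(I_hv)+\sum_{i=1}^jJ_i(v).$$

The lower bound is immediate. By Lemma 8 and (8), we have $a(I_hv)\le C\|\nabla v\|^2$ and $J_i(v)\le Cm^{i-j}\|\nabla v\|^2$. Summing gives the upper bound. If $a_j(v)=0$, then $v$ is a polynomial, so $I_hv=v$ and $a(v)=0$. Hence $v=0$.

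Two basis functions of $V_j$ interact only if their nodes are within distance $Ch_j$. Each row of $A_j$ therefore has at most $C$ nonzero entries, and by (15) these are at most $Ch_j^{d-2}$ in modulus. Consequently

$$A_j\preceq D_j,\qquad\|w\|_{D_j}^2\le Ch_j^{-2}\|w\|^2,\tag{16}$$

where the first inequality holds by diagonal dominance.

*Step 2: a stable splitting.* Let $u\in V_j$ with $j<n$, and split $u=w+P_jv$ as in Lemma 9. Then $a_{j+1}(v)=a_j(u-w)+J_{j+1}(v)$. Using (15), (16), $h_{j+1}\le mh_j$ and $s=m^2$, we obtain a constant $C_1\ge1$ with

$$a_j(w)+\frac1{2s}\|w\|_{D_j}^2+2a_{j+1}(v)\le C_1m^{2p}\,a_j(u).\tag{17}$$

Set $C_0=3C_1$, so that $\kappa=3C_1m^{2p}$.

*Step 3: induction over the levels.* We prove that $M_j$ is symmetric and

$$\tfrac12A_j^{-1}\preceq M_j\preceq A_j^{-1}.\tag{18}$$

This is clear for $j=n$. Assume it for $j+1$, and write $\langle\cdot,\cdot\rangle=a_j(\cdot,\cdot)$. Put

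$$G=P_jM_{j+1}P_j^\top A_j,\qquad R=I-S_j^{2s}.$$

The operators $G$, $R$ and $S_j$ are self-adjoint in this inner product. By (16), the spectrum of $S_j$ lies in $[0,1)$. Since $A_{j+1}\succeq P_j^\top A_jP_j$, the induction hypothesis gives $0\le G\le I$. Hence

$$B_jA_j=R+S_j^sGS_j^s\le I.$$

Write $u=S_j^su+(I-S_j^s)u$, and use $G\le I$ and $(I-S_j^s)^2\le R$. This gives $\langle Gu,u\rangle\le2\langle GS_j^su,S_j^su\rangle+2\langle Ru,u\rangle$, and so

$$\langle(R+G)u,u\rangle\le3\langle B_jA_ju,u\rangle.\tag{19}$$

For $0<x\le1$ we have $(1-x)^{2s}\le(1+2sx)^{-1}$. Applying this to the eigenvalues of $D_j^{-1}A_j$ gives

$$\langle R^{-1}w,w\rangle\le a_j(w)+\frac1{2s}\|w\|_{D_j}^2.$$

By Cauchy–Schwarz and $M_{j+1}^{-1}\preceq2A_{j+1}$,

$$\langle u,u\rangle=\langle u,w\rangle+\langle u,P_jv\rangle\le\langle Ru,u\rangle^{1/2}\langle R^{-1}w,w\rangle^{1/2}+\langle Gu,u\rangle^{1/2}\big(2a_{j+1}(v)\big)^{1/2}.$$

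Another application of Cauchy–Schwarz, with (17) and (19), yields $\langle u,u\rangle\le\kappa\langle B_jA_ju,u\rangle$. The spectrum of $B_jA_j$ thus lies in $[1/\kappa,1]$.

On this interval the numerator of $r$ lies in $[0,2]$. Since $T_\nu(1+x)\ge1+\nu^2x$ for $x\ge0$, the denominator is at least $2+2\nu^2/(\kappa-1)\ge4$. Therefore $0\le r(B_jA_j)\le\frac12I$, which is (18). The case $j=0$ gives $\|I-M_0A\|_A\le\frac12$.

*Step 4: cost.* Constants may now depend on $m$. We have $\dim V_j\le Ch^{-d}m^{-dj}$, and $h^{-d}\le CN$.

The nodes of level $0$ can be located in the level-$1$ mesh in linear time by sorting them into boxes of side $h_1$. All matrices $A_j$ and $P_j$ have boundedly many nonzero entries per row and column, and $A_n$ has bounded size. The setup therefore costs $\mathcal O(N)$.

One application of $M_0$ calls $M_j$ exactly $\nu^j$ times, so it costs at most

$$CN\sum_{j=0}^n(\nu m^{-d})^j.$$

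Here $\nu\le C_2m^p$ with $C_2=\sqrt{C_0}+1$, which is independent of $m$.

If $p<d$, choose $m\ge2C_2$. Then $\nu m^{-d}\le\frac12$, and the cost is $\mathcal O(N)$.

If $p\ge d$, choose $m$ with $m^{d\sigma}\ge C_2$. Then $\nu m^{-d}\le m^{p-d+d\sigma}$. Since $m^{n-1}\le1/h$, the sum is $\mathcal O(h^{-(p-d+d\sigma)})$, and the cost is $\mathcal O(N^{p/d+\sigma})$. ∎
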